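# Error control for simulation-calibration selection in Lasso regressions with random covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation-calibration test of Pluntz et al. attaches a conditional p-value $p_k$ to the $k$-th variable entering the Lasso path. For random covariates, we ask which ways of halting these tests keep at most $\alpha$ the probability of ever selecting a *redundant* variable, that is, one separated from the response by the variables already selected.

In Gaussian linear models, a monotone halting criterion has this property if and only if it halts no later than the first step where $\prod_{i\le k}(1-p_i)<1-\alpha$. Halting at the first $p_k>\alpha$ has worst-case error exactly $1-(1-\alpha)^k$ over $k$ steps, even with independent covariates.

We give a Monte Carlo procedure which controls the error for every sample size, dimension and number of simulations, without any model for the response. The covariates may be Gaussian with unknown covariance, or discrete with an arbitrary unknown distribution. The logistic and Poisson Lasso are covered. In sparse linear models with independent standard Gaussian covariates and bounded signal strength, the procedure asymptotically follows the path to within a factor $1+o(1)$ of the entry of the first inactive variable.

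## 1 Introduction

When many exposures are screened for association with a health event, the Lasso (Tibshirani, 1996) ranks them by order of entry, and the analyst must decide where to stop. Irrelevant variables do not wait for all the relevant ones to enter. Su (2018) shows that they can appear very early, even with independent covariates and strong effects.

Pluntz, Dalmasso, Tubert-Bitter and Ahmed (2024) compare each entry time with those of simulated responses, calibrated to have the same fit as the observed response on the set $A$ of variables already selected. They halt at the first p-value above $\alpha$, and argue that no correction for multiplicity is needed. Their extended theorem bounds the probability of a false selection when $A$ misses some active variables. It concerns a single test, a fixed $A$, and active columns exactly orthogonal to the inactive ones. In their simulations and application, however, $A$ is chosen from the data and the covariates are random. Their extension to generalized linear models is heuristic.

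The closest earlier work is that of Fithian, Taylor, Tibshirani and Tibshirani (2015). Their next-entry test uses the same statistic and also conditions on the selection of $A$. Their guarantees concern the *complete* null hypothesis, under which $A$ already contains every active variable. Selecting pure noise while some active variable is missing does not count as an error. Such a selection does count for the *incremental* null hypothesis of G'Sell et al. (2016), which states that the new variable adds nothing to the previous ones. Tibshirani et al. (2016) test this hypothesis exactly, for a fixed design and Gaussian errors of known variance. Fithian et al. explain that these tests lose much power when several strong variables compete to enter.

We ask what the simulation-calibration p-values can guarantee against errors of this second kind when the covariates are random, and we determine exactly which halting criteria give the guarantee. The main observation is that calibration, although it is defined through a model for the response, reproduces a symmetry of the redundant covariates. Each p-value then bounds the risk taken at one step, whatever signal remains unselected. These risks accumulate along the path.

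The symmetries we use are those of rotation tests (Langsrud, 2005) and stratified permutation tests (Rosenbaum, 1984). Placing the assumptions on the covariates is the approach of Candès et al. (2018), who require their distribution to be known. Huang and Janson (2020) relax this for Gaussian covariates with $n>2p$, or with a known dependence graph. We require none of this, but we count fewer selections as errors than these two papers do. Koka et al. (2026) use rotational invariance conditional on the history of a path to sample synthetic null variables. Here the null variables are real, and their identity and covariance are unknown.

Section 2 defines the selection error. Section 3 expresses the conditional p-value through symmetries. Section 4 presents the procedure, and Section 5 proves that it controls the error. Section 6 characterizes the valid halting criteria, and Section 7 studies sensitivity. The longer proofs are in the supplementary material at the end.

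## 2 Problem statement and notations

### 2.1 The Lasso path

The rows of $(X,Y)\in\mathbb R^{n\times p}\times\mathbb R^n$ are independent copies of a random pair $(x,y)$. Write $[p]=\{1,\dots,p\}$. The Lasso restricted to $A\subseteq[p]$ minimizes
$$\sum_{i=1}^n\{\psi(\eta_i)-Y_i\eta_i\}+\lambda\|\beta_A\|_1,\qquad \eta=\beta_0\mathbf 1+X_A\beta_A,$$
where $\psi(\eta)$ is $\eta^2/2$, $\log(1+e^\eta)$ or $e^\eta$, for a real, binary or count response. We do not assume that the corresponding model is true.

The residual $\rho_A(\lambda)=Y-\psi'(\hat\eta)$ is unique and continuous in $\lambda>0$. We set it to zero if $Y$ is constant. The *entry time* of a column $v$ against $A$ is
$$t_A(v)=\sup\{\lambda>0:\ |v^T\rho_A(\lambda)|\ge\lambda\},\qquad \sup\emptyset=0 .$$
Whenever entry times of different variables are compared, equal values are ordered by index. Two different variables are therefore never tied.

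Let $j_1,\dots,j_p$ be the variables in decreasing order of $t_{[p]}(X_j)$, and let $\lambda_1>\dots>\lambda_p$ be these times. Put $A_k=\{j_1,\dots,j_k\}$, $A_0=\emptyset$ and $\lambda_0=\infty$. The following property also underlies the work of Fithian et al.

**Lemma 1.** *If $A\subset A'$ and $L=\max_{j\in A'\setminus A}t_A(X_j)$, then $\rho_{A'}(\lambda)=\rho_A(\lambda)$ for every positive $\lambda\ge L$. Consequently, for $A=\{i_1,\dots,i_{k-1}\}$, we have $(j_1,\dots,j_{k-1})=(i_1,\dots,i_{k-1})$ if and only if*
$$t_A(X_{i_1})>\dots>t_A(X_{i_{k-1}})>\max_{j\notin A}t_A(X_j).\tag{1}$$
*In that case the terms of (1) are $\lambda_1,\dots,\lambda_k$, and the maximum is attained at $j_k$.*

*Proof.* For $\lambda\ge L$, the solution restricted to $A$ satisfies the optimality conditions of the problem restricted to $A'$. Now take $A'=[p]$. The variables whose time is numerically at least $L$ are the same for $t_A$ and $t_{[p]}$, and they have the same times. At least one of them lies outside $A$. The two orderings thus agree up to and including the first variable outside $A$. ∎

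### 2.2 Redundant variables

**Definition 1.** A set $C\subseteq[p]\setminus A$ is *separated by $A$* if, with $B=[p]\setminus(A\cup C)$, the vector $x_C$ is independent of $(y,x_B)$ given $x_A$. The set $R(A)$ of variables *redundant given $A$* is the union of all such sets.

If $C_1$ and $C_2$ are separated by $A$, the conditional distribution given $x_A$ factorizes over $C_1$, $C_2\setminus C_1$ and the rest. Hence $R(A)$ is itself separated by $A$. Two independent blocks also remain independent when we condition on a part of each, so
$$D\subseteq A\ \Longrightarrow\ R(D)\subseteq A\cup R(A).\tag{2}$$

For example:

- A block of covariates independent of everything else is always redundant.
- A copy of a selected variable, perturbed by independent noise, is redundant.
- If $y$ depends on $x$ only through $x_A$, all the other variables are redundant. This is the complete null hypothesis.
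- If the conditional independences of $(x,y)$ are exactly those of an undirected graph, $j\in R(A)$ means that $x_j$ and $y$ are independent given $x_A$. This is the population form of the incremental null hypothesis.

By a *Gaussian linear model* we mean that $x$ is nondegenerate Gaussian and $y=\beta_0+x^T\beta+\sigma\varepsilon$, with $\sigma>0$ and $\varepsilon$ standard normal and independent of $x$. In such a model, $C$ is separated exactly when $\beta_C=0$ and the residuals of $x_B$ and $x_C$ on $x_A$ are uncorrelated. Pluntz et al. consider the sample version of this condition, for a single test, in their supplementary material.

The rank of the first redundant entry is
$$\tau=\min\{k:\ j_k\in R(A_{k-1})\},\qquad\min\emptyset=\infty .$$
A procedure which selects $A_{\hat k}$ makes a *selection error* if $\hat k\ge\tau$. In a Gaussian linear model with independent covariates, the probability of this event is the usual family-wise error rate for selecting an inactive variable.

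## 3 Conditional p-value

We associate with each $A$ a compact group $G_A$ of $n\times n$ matrices, in one of two settings.

**(G)** The vector $x$ is Gaussian, with any mean and covariance, and the distribution of $y$ given $x$ is arbitrary. The group $G_A$ consists of the orthogonal matrices fixing $\mathbf 1$ and the columns of $X_A$.

**(P)** The distribution of $(x,y)$ is arbitrary. The group $G_A$ consists of the permutation matrices fixing the columns of $X_A$.

Setting (P) permutes individuals who share the same value of $x_A$. It is valid for all covariates and useful for discrete ones. In both settings $G_A$ decreases as $A$ grows.

**Definition 2.** With $A=A_{k-1}$, the data fixed, and $g$ uniform on $G_A$,
$$p_k=\mathrm P_g\Big(\max_{j\notin A}t_A(gX_j)\ge\lambda_k\Big).$$

In a Gaussian linear model, with squared loss and setting (G), this is the conditional p-value of Pluntz et al. Indeed, $g^{-1}\rho_A(\lambda)$ is the residual for the response $g^{-1}Y$, which is uniform among the vectors having the same least squares coefficients and residual variance as $Y$ on $A$. They define entry by a coefficient becoming nonzero. The two definitions agree almost surely, because no vertex of the polygonal curve $\theta=\rho_A(\lambda)/\lambda$ satisfies $|X_j^T\theta|=1$ or $|(gX_j)^T\theta|=1$ for any $j\notin A$.

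In setting (P), $g^{-1}Y$ is a rearrangement of $Y$ with the same $X_A^TY$. It is therefore an exactly calibrated response for the binary and Poisson models.

**Lemma 2.** *Let $C=R(A)$. In both settings, the distribution of $X_C$ given $(Y,X_{[p]\setminus C})$ is invariant under $G_A$.*

*Proof.* By separation, the rows of $X_C$ are conditionally independent, and the distribution of each depends only on the corresponding row of $X_A$. This proves (P). In (G), conditionally, $X_C=\mathbf 1m^T+X_A\Gamma+Z$, where $Z$ has independent, identically distributed centered Gaussian rows. An element of $G_A$ fixes the first two terms and preserves the distribution of $Z$. ∎

The elements of $G_A$ commute with centering and scaling the columns. Lemma 2 and the results of Section 5 therefore also hold for the Lasso on standardized columns.

## 4 Variable selection procedure

**Algorithm 1 (cumulative simulation-calibration).** Fix $\alpha\in(0,1)$ and $N\ge1$. For $k=1,2,\dots,p$, with $A=A_{k-1}$:

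1. Draw $g_1,\dots,g_N$ independently and uniformly from $G_A$.
2. Count
$$a_k=\#\{l:\ \lambda_k\le t_A(g_lX_j)<\lambda_{k-1}\text{ for some }j\notin A\},$$
$$b_k=\#\{l:\ t_A(g_lX_j)<\lambda_k\text{ for all }j\notin A\}.$$
3. Compute
$$Q_k=1-\frac{b_k}{a_k+b_k+1}\prod_{i<k}\frac{b_i+1}{a_i+b_i+1}.$$
4. If $Q_k\le\alpha$, select $j_k$ and continue. Otherwise halt.

The product has the form of the estimator of Kaplan and Meier (1958). The usual Monte Carlo correction, which counts the observed data as one more exceedance, is applied only at the current step. If $a_i=0$ and $b_i=N$ for all $i\le k$, then $Q_k=1/(N+1)$ however large $k$ is.

The counts involve $\rho_A(\lambda)$ only for $\lambda\ge\lambda_k$, where it equals the observed residual. No model has to be refitted.

## 5 Control of the selection error

**Theorem 1.** *In setting (G) or (P), for all $n$, $p$ and $N$,*
$$\mathrm P(\tau<\infty,\ Q_\tau\le\alpha)\le\alpha .$$
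*In particular, Algorithm 1 makes a selection error with probability at most $\alpha$.*

*Proof.* **Reduction to the redundant variables.** At step $k$, let $U_l=\max_{j\in R(A)}t_A(g_lX_j)$, an empty maximum being $-\infty$. Put
$$a_k^*=\#\{l:\lambda_k\le U_l<\lambda_{k-1}\}\le a_k,\qquad b_k^*=\#\{l:U_l<\lambda_k\}\ge b_k .$$
Define $Q_k^*$ from these counts as in step 3, so that $Q_k^*\le Q_k$. Let
$$W_k=\prod_{i\le k}\frac{b_i^*+1}{a_i^*+b_i^*+1},\qquad \phi(w)=\Big(1-\frac{1-\alpha}{w}\Big)_+ .$$
We will show that
$$\mathrm P(\tau=k,\ Q_k^*\le\alpha)+\mathrm E[\phi(W_k);\tau>k]\le\mathrm E[\phi(W_{k-1});\tau\ge k].\tag{3}$$
Summing over $k$ then proves the theorem, since $\phi(W_0)=\phi(1)=\alpha$.

**Exchangeability given the history.** The event $\{\tau\ge k\}$ is a disjoint union of events
$$\mathcal E=\{(j_1,\dots,j_{k-1})=(i_1,\dots,i_{k-1})\},$$
and it suffices to prove (3) on each. Fix one, and put $A=\{i_1,\dots,i_{k-1}\}$, $C=R(A)$ and $B=[p]\setminus(A\cup C)$. If $C$ is empty, then $\tau>k$ and $W_k=W_{k-1}$ on $\mathcal E$, and there is nothing to prove.

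Suppose that the draws $g_{D,l}\in G_D$ are made in advance for every set $D$, independently given the data. Let $\mathcal H$ be generated by $(Y,X_{A\cup B})$ and the matrices $g_{D,l}X_{R(D)}$, where $D$ runs over the proper initial segments of $(i_1,\dots,i_{k-1})$.

Condition on $(Y,X_{A\cup B})$ and take $g\in G_A$. By (2), replacing $X_C$ with $gX_C$ replaces each $X_{R(D)}$ with $gX_{R(D)}$. Since $G_A\subseteq G_D$, the matrices $g_{D,l}\,g$ are again independent and uniform. Together with Lemma 2, this shows that the distribution of $X_C$ given $\mathcal H$ is still $G_A$-invariant. Hence, with
$$U_0=\max_{j\in C}t_A(X_j),\qquad U_l=\max_{j\in C}t_A(g_{A,l}X_j),$$
the variables $U_0,\dots,U_N$ are exchangeable given $\mathcal H$.

Put $\ell=t_A(X_{i_{k-1}})$, or $\ell=\infty$ if $k=1$, and $V=\max_{j\in B}t_A(X_j)$. Both are $\mathcal H$-measurable. By Lemma 1, $\mathcal E=\mathcal E'\cap\{U_0<\ell\}$ for an event $\mathcal E'\in\mathcal H$ on which $V<\ell$. On $\mathcal E$ we have $\lambda_k=\max(U_0,V)$, and $W_{k-1}$ equals an $\mathcal H$-measurable variable $w$.

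**One step.** Condition on $\mathcal H$, on the multiset $\{U_0,\dots,U_N\}$, and on $\mathcal E$. Let $m$ be the number of its elements below $\ell$, and let $h$ be the proportion of these which exceed $V$. None equals $V$, because $B$ and $C$ are disjoint. The variable $U_0$ is a uniform choice among these $m$ elements.

With probability $1-h$ we have $U_0<V$. Then $\tau>k$, $a_k^*=hm$ and $b_k^*+1=(1-h)m$, so $W_k=w(1-h)$.

With probability $h$ we have $U_0>V$. Then $\tau=k$ and $Q_k^*=1-w(1-J/m)$, where $J$ counts the elements in $[U_0,\ell)$. The inequality $Q_k^*\le\alpha$ requires $J/m\le\phi(w)$. This has probability at most $\phi(w)$, with or without ties.

The conditional value of the left side of (3) is therefore at most
$$\min\{h,\phi(w)\}+\Big(1-h-\frac{1-\alpha}{w}\Big)_+=\min\{h,\phi(w)\}+(\phi(w)-h)_+=\phi(w).\qquad∎$$

Let $\hat p_k^+=1-b_k/(N+1)$. This is the corrected empirical p-value of Pluntz et al.

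**Corollary 1.** *In setting (G) or (P),*
$$\mathrm P\Big(\tau<\infty,\ \prod_{i\le\tau}(1-p_i)\ge1-\alpha\Big)\le\alpha .$$
*The same holds with $\hat p_i^+$ in place of $p_i$, for every $N$.*

*Proof.* Since $a_i+b_i\le N$, we have $Q_k\le1-\prod_{i\le k}(1-\hat p_i^+)$, which gives the second statement. Apply it at a level $\alpha'>\alpha$ and let $N\to\infty$, so that $\hat p_i^+\to p_i$ almost surely. By Fatou's lemma, the first probability is at most $\alpha'$. ∎

## 6 Choice of the halting criterion

In this section we use squared loss and setting (G). A *monotone halting criterion* is a set $\mathcal C$ of finite sequences in $(0,1]$ which is closed under taking initial segments and under decreasing coordinates. It selects $j_k$ when $(p_1,\dots,p_k)\in\mathcal C$. Pluntz et al. use two such criteria:

- *Thresholding* continues while $p_k\le\alpha$.
- Their version of *ForwardStop* (G'Sell et al., 2016) continues while $-k^{-1}\sum_{i\le k}\log(1-p_i)\le\alpha$.

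Excluding the value zero loses nothing. For each fixed $A$, the p-value is almost surely positive when $\beta=0$, and the Gaussian distributions of $Y$ given $X$ are mutually absolutely continuous.

**Theorem 2.** *For a monotone halting criterion $\mathcal C$, the following are equivalent.*

1. *The probability of a selection error is at most $\alpha$ in every Gaussian linear model, for all $n$ and $p$.*
2. *The same holds in every Gaussian linear model with independent covariates.*
3. *Every $(h_1,\dots,h_k)\in\mathcal C$ satisfies $\prod_{i\le k}(1-h_i)\ge1-\alpha$.*

The most liberal valid criterion is thus ForwardStop *without the division by $k$*, at the threshold $-\log(1-\alpha)$. Necessity rests on the following lemma, proved in the supplementary material.

**Lemma 3.** *Let $h_1,\dots,h_k\in(0,1]$ and $\delta>0$.*

*(a) There are a sample size and a Gaussian linear model with independent covariates for which*
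$$\mathrm P\big(\tau\le k,\ p_i\le h_i\text{ for all }i\le\tau\big)\ge1-\prod_{i\le k}(1-h_i)-\delta .$$

*(b) For the Lasso on standardized columns, there are a sample size and a Gaussian linear model for which the same lower bound holds for the event*
$$\{\tau\le k+1,\ p_1\le\delta,\ p_i\le h_{i-1}\text{ for }2\le i\le\tau\}.$$

*Proof of Theorem 2.* Statement 1 implies 2, and 3 implies 1 by Corollary 1. If $(h_1,\dots,h_k)\in\mathcal C$, the event in Lemma 3(a) is a selection error. Letting $\delta\to0$ shows that 2 implies 3. ∎

**Corollary 2.** *Over all sample sizes and Gaussian linear models, the supremum of the probability of a selection error in the first $k$ steps is $1-(1-\alpha)^k$ for thresholding and $1-e^{-k\alpha}$ for ForwardStop. Independent covariates give the same suprema. With no limit on the number of steps, both suprema over Gaussian linear models equal $1$, whether or not the columns are standardized.*

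*Proof.* An error within $k$ steps implies that $\prod_{i\le\tau}(1-p_i)$ is at least $(1-\alpha)^k$, respectively $e^{-k\alpha}$. Corollary 1 gives the upper bounds. Lemma 3 with $h_i=\alpha$, respectively $h_i=1-e^{-\alpha}$, gives the lower bounds. ∎

In the worst case, thresholding therefore errs as often as $k$ independent tests at level $\alpha$. Each selected variable refines the conditioning. The refinement can reveal that no redundant variable has entered yet, and the next p-value then starts again from zero although the earlier risk has already been taken.

Let $q_k$ be the probability in Definition 2 with $\lambda_{k-1}$ in place of $\lambda_k$. The next-entry p-value of Fithian et al. is $(p_k-q_k)/(1-q_k)\le p_k$, so the lower bounds apply to it as well. This contradicts neither their guarantee for the complete null hypothesis nor the single-test theorem of Pluntz et al.

## 7 Sensitivity

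A procedure which makes no selection error cannot go beyond $\lambda_\tau$. The next result shows that Algorithm 1 comes arbitrarily close to this limit, even though it accumulates the risks of a growing number of steps.

**Theorem 3.** *Consider Gaussian linear models with $x\sim\mathcal N(0,I_p)$ and $s\ge1$ active variables. Let $n,p,N\to\infty$ with*
$$s=o(n),\qquad s^2\le p,\qquad s\max_j\beta_j^2\le K\sigma^2$$
*for a constant $K$. Fix $\alpha\in(0,1)$ and $\delta>0$. With probability tending to one, Algorithm 1, with squared loss and setting (G), selects every variable whose entry time exceeds $(1+\delta)\lambda_\tau$.*

The proof is in the supplementary material. The number $N$ may grow arbitrarily slowly. If, with probability tending to one, all the active variables enter before $(1+\delta)\lambda_\tau$, Theorems 1 and 3 show that the selected set is exactly the active set with probability at least $1-\alpha-o(1)$.

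## 8 Discussion

With random covariates, simulation-calibration needs neither a correct regression model nor exact orthogonality. It does need a correction for the number of steps, and Theorem 2 identifies the smallest one that uses only the p-values. Setting (P) covers binary drug exposures with a binary adverse event, assuming only that the reports are independent and identically distributed.

Algorithm 1 uses more than the p-values, and never halts earlier than the product criterion applied to the $\hat p_k^+$. Pluntz et al. observe that one variable correlated with $A$ can enter very early on many simulated paths, which keeps all later p-values high. A draw in which only such an early entry occurs is counted in neither $a_k$ nor $b_k$.

An inactive variable which stands in for an active one not yet selected is not redundant, and we do not bound the probability of selecting it. Under dense dependence, $R(A)$ may be empty until $A$ contains all the active variables. The examples of Lemma 3 use widely separated coefficients, with unequal variances in (a) and nearly duplicated covariates in (b). They are compatible with the nearly nominal error rates that Pluntz et al. report in their uncorrelated scenarios. We have not determined the worst case of thresholding for covariates which are both independent and standardized.

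## Supplementary material: proofs

Throughout, the loss is the squared loss and the groups are those of setting (G). All columns, including $Y$ and the noise, are centered.

### S.1 The path under widely separated coefficients

Fix $X$ and a vector $\varepsilon$. Let $X_1,\dots,X_k$ be linearly independent, and let
$$Y=\sum_{i\le k}\gamma_iM^{k+1-i}X_i+\varepsilon,\qquad\gamma_i>0 .$$
Put $v_0=0$, and let $v_i$ be the vector in $\mathrm{span}(X_1,\dots,X_i)$ with $X_l^Tv_i=1$ for all $l\le i$. Define
$$\nu=\min\Big\{i\le k:\max_{j>k}|X_j^Tv_i|\ge1\Big\},\qquad \pi_i=\mathrm P_e\Big(\max_{j\ge i}\big|X_j^T(v_{i-1}+\|v_i-v_{i-1}\|e)\big|\ge1\Big),$$
where $e$ is a uniform unit vector orthogonal to $\mathbf 1,X_1,\dots,X_{i-1}$.

**Lemma 4.** *Suppose that $|X_l^Tv_i|<1$ for $i<l\le k$, that $|X_j^Tv_i|\ne1$ for $i\le k<j$, and that $\nu\le k$. Then, for large $M$, $j_i=i$ for $i<\nu$ and $j_\nu>k$. Moreover $\limsup_{M\to\infty}p_i\le\pi_i$ for $i\le\nu$.*

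*Proof.* Let $r_i$ be the least squares residual of $Y$ on $X_1,\dots,X_i$, so that $r_i=O(M^{k-i})$. For large $M$,
$$\mu_i=\frac{X_i^Tr_{i-1}}{1-X_i^Tv_{i-1}}$$
is positive and of exact order $M^{k+1-i}$. We have
$$v_{i-1}+r_{i-1}/\mu_i=v_i+r_i/\mu_i=:\theta_i,\tag{4}$$
because the two sides have the same inner products with $X_1,\dots,X_i$ and the same component orthogonal to them. In particular $\theta_i\to v_i$.

Put $\mu_0=\infty$ and $\theta_0=0$. For $0\le i<k$ and $\mu_{i+1}\le\lambda\le\mu_i$, consider the coefficient vector supported on $\{1,\dots,i\}$ whose residual is $r_i+\lambda v_i$. Its coordinate $l<i$ is $\gamma_lM^{k+1-l}+O(M^{k+1-i})>0$. Its coordinate $i$ is affine in $\lambda$, positive at $0$, and zero at $\mu_i$ by (4). It is therefore nonnegative.

The residual divided by $\lambda$ runs along the segment $[\theta_i,\theta_{i+1}]$. For $i<l\le k$ and large $M$, we have $|X_l^T\theta|<1$ at both endpoints, except that $X_{i+1}^T\theta_{i+1}=1$. These are the optimality conditions of the Lasso restricted to $S=\{1,\dots,k\}$. Thus $\rho_S(\lambda)/\lambda$ follows the polygon $\theta_0,\dots,\theta_k$, and variable $i$ enters this path at $\mu_i$.

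For large $M$, no variable $j>k$ has entered by the vertex $\theta_{\nu-1}$, and one enters strictly before $\theta_\nu$. Lemma 1 gives the claimed order, and $\lambda_i\ge\mu_i$ for $i\le\nu$. By convexity,
$$p_i\le\mathrm P_g\Big(\max_{j\ge i}\max_{l\le i}|X_j^Tg^{-1}\theta_l|\ge1\Big).$$
By the reverse Fatou lemma, the upper limit is at most the same probability with $v_l$ in place of $\theta_l$. For $l<i$ we have $g^{-1}v_l=v_l$, and these terms are below $1$. Finally, $v_i-v_{i-1}$ is orthogonal to $\mathbf 1,X_1,\dots,X_{i-1}$, so $g^{-1}v_i$ is distributed as $v_{i-1}+\|v_i-v_{i-1}\|e$. ∎

### S.2 A construction with Brownian motions

Consider times $0=T_0<T_1<\dots<T_k$ and $k$ finite families of standard Brownian motions, all independent, with joint filtration $(\mathcal F_t)$. A motion $B$ of family $i$ is *out* at time $t$ if $|B(t)|\ge u_i$. Let $O_i$ be the event that some motion, of any family, is out at time $T_i$. Put
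$$\nu^\infty=\min\{i:O_i\text{ occurs}\},\qquad\pi_i^\infty=\mathrm P(O_i\mid\mathcal F_{T_{i-1}}).$$

**Lemma 5.** *The times, the family sizes and the levels $u_i>0$ can be chosen so that*
$$\mathrm P\big(\nu^\infty\le k,\ \pi_i^\infty<h_i\text{ for all }i\le\nu^\infty\big)>1-\prod_{i\le k}(1-h_i)-\delta .$$
*The same holds if "out" means $B(t)\ge u_i$.*

*Proof.* The argument covers both cases. Fix $0<h_i'<h_i$ and $\eta>0$. Let $D_i$ be the event that a motion of family $i$ is out at time $T_i$. We choose the parameters successively so that:

- (i) $\mathrm E\,|\mathrm P(D_i\mid\mathcal F_{T_{i-1}})-h_i'|\le\eta$;
- (ii) with probability at least $1-\eta$, no motion of family $i$ is out at any $T_l$ with $l<i$;
- (iii) with probability at least $1-\eta$, either $D_i$ occurs or no motion of family $i$ is out at any $T_l$ with $l>i$.

Suppose $T_1,\dots,T_i$ are chosen. Let $q$ be the probability that one motion of family $i$ is out at $T_i$. Give the family the size $m=\lceil-\log(1-h_i')/q\rceil$, and let $u_i\to\infty$. Since $T_l<T_i$ for $l<i$, the probability of being out at $T_l$ is $o(q)$. This gives (ii).

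Let $B'$ coincide with $B$ up to $T_{i-1}$ and continue independently. Let $q_2$ be the probability that both are out at $T_i$. This event forces one of $|B(T_i)\pm B'(T_i)|/2$ to be at least $u_i$. The corresponding variances are $(T_i\pm T_{i-1})/2<T_i$, so $q_2=o(q)$. The first two moments of $\mathrm P(D_i^c\mid\mathcal F_{T_{i-1}})$ are therefore
$$(1-q)^m\to1-h_i',\qquad(1-2q+q_2)^m\to(1-h_i')^2 ,$$
which gives (i). Fix $u_i$ large enough for (i) and (ii). By continuity of the paths, (iii) holds provided all later times are close enough to $T_i$, which we impose on the subsequent choices.

Let $H_i=D_1^c\cap\dots\cap D_{i-1}^c\in\mathcal F_{T_{i-1}}$. We have $D_i\subseteq O_i$, and $\mathrm P(H_i\cap O_i\setminus D_i)\le k\eta$ by (ii) and (iii). With (i), this gives
$$\mathrm E\big[\,|\pi_i^\infty-h_i'|\,;H_i\big]\le(k+1)\eta .$$
As $\eta\to0$, it follows that, with probability tending to one, $\pi_i^\infty<h_i$ for every $i$ such that $H_i$ occurs. The event $H_i$ occurs for all $i\le\nu^\infty$. Finally, the $D_i$ are independent, so
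$$\mathrm P(\nu^\infty\le k)\ge\mathrm P\Big(\bigcup_iD_i\Big)\to1-\prod_i(1-h_i').$$
It remains to take each $h_i'$ close to $h_i$, and then $\eta$ small. ∎

### S.3 Proof of Lemma 3

**(a)** Take the parameters of Lemma 5 and independent standard normal variables $z_j$, with centered columns $Z_j$. The covariates are $x_j=z_j/c_j$, with the following scales.

- For $i\le k$, $c_i=\sqrt{T_i-T_{i-1}}$.
- There is one further covariate $j>k$ for each Brownian motion, with $c_j=u^{(j)}/\sqrt n$, where $u^{(j)}$ is the level of that motion.

Let $y=\sum_{i\le k}M^{k+1-i}x_i+\varepsilon$. The covariates $j>k$ are always redundant. Neither $\nu$ nor the $\pi_i$ depend on $M$, and we first find their limit as $n\to\infty$, with $p$ fixed.

Put $w_i=\sqrt n\,v_i$. The vectors $Z_l/\sqrt n$ are asymptotically orthonormal, and $Z_l^Tw_i/\sqrt n=c_l$ for $l\le i$. Hence $w_i^Tw_l\to T_{\min(i,l)}$, and $X_l^Tv_i\to0$ for $i<l\le k$, in probability. For $j>k$,
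$$X_j^Tv_i=Z_j^Tw_i/u^{(j)} .$$
Given the active columns, the vectors $(Z_j^Tw_i)_{i\le k}$, $j>k$, are independent and Gaussian with covariance $(w_i^Tw_l)$. They converge in distribution to the Brownian motions at times $T_1,\dots,T_k$.

In the definition of $\pi_i$, the terms with $i\le j\le k$ tend to zero in probability. The other terms are
$$\big|Z_j^Tw_{i-1}+\|w_i-w_{i-1}\|\,Z_j^Te\big|\big/u^{(j)} .$$
Write $e$ as a standard Gaussian vector in the orthogonal complement of $\mathbf 1,X_1,\dots,X_{i-1}$, divided by its norm. The projections of the $Z_j/\sqrt n$, $j>k$, on this complement are asymptotically orthonormal. The distribution of $(Z_j^Te)_{j>k}$ given the data therefore tends, in probability, to the standard normal one. Thus $(\nu,\pi_1,\dots,\pi_k)$ converges in distribution to $(\nu^\infty,\pi_1^\infty,\dots,\pi_k^\infty)$.

The event in Lemma 5 is open. For some $n$, then, the hypotheses of Lemma 4 and the inequalities $\pi_i<h_i$, $i\le\nu$, hold together with probability greater than $1-\prod_i(1-h_i)-\delta$. Fix this $n$ and let $M\to\infty$. Lemma 4 and Fatou's lemma give (a).

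**(b)** Use the one-sided version of Lemma 5, and define the $c_j$ as above. Add a covariate $x_0=z_0$ with coefficient $M^{k+1}$. Replace each other covariate by
$$x_j=z_0\cos\varphi_j+z_j\sin\varphi_j,\qquad\tan(\varphi_j/2)=c_j,\quad 0<\varphi_j<\pi .$$
The covariates $j>k$ are redundant once $x_0$ is selected.

Scale the columns to unit norm, which only changes the constants $\gamma_i$ of Section S.1. Then $X_j=X_0\cos\hat\varphi_j+f_j\sin\hat\varphi_j$, where $f_j$ is the normalized residual of $Z_j$ on $X_0$. The law of large numbers gives $\hat c_j:=\tan(\hat\varphi_j/2)=c_j(1+o_P(1))$. For $w$ orthogonal to $X_0$,
$$|X_j^T(X_0+w)|<1\iff-1/\hat c_j<f_j^Tw<\hat c_j .$$

Apply Lemma 4 to the $k+1$ active variables. The first vertex is $X_0$. No other variable has entered there, and the bound on $p_1$ is $\mathrm P_e(\max_j|X_j^Te|\ge1)=0$.

The later vertices are $X_0+w_i$, where $w_i\in\mathrm{span}(f_1,\dots,f_i)$ and $f_l^Tw_i=\hat c_l$ for $l\le i$. Again $w_i^Tw_l\to T_{\min(i,l)}$, and $f_l^Tw_i\to0$ for $i<l\le k$. For $j>k$, the upper barrier for $\sqrt n\,f_j^Tw$ tends to $u^{(j)}$, and the lower barrier tends to $-\infty$. The argument of (a), with $\sqrt n\,f_j$ in place of $Z_j$, gives the one-sided Brownian limit and hence (b). ∎

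### S.4 Proof of Theorem 3

Let $S$ be the active set. As in Wainwright (2009), we compare the Lasso with its restriction to $S$.

**Geometry of the path.** For $D\subseteq S$, let $P_D$ be the orthogonal projection on the span of $X_D$. By duality, $\theta_D(\lambda)=\rho_D(\lambda)/\lambda$ is the projection of $Y/\lambda$ on the convex set $\{\theta:\|X_D^T\theta\|_\infty\le1\}$. It is the sum of two orthogonal terms: $(I-P_D)Y/\lambda$, and the projection of $P_DY/\lambda$ on that set. The set contains $0$, so the norms of both terms are nonincreasing in $\lambda$.

Let $\Lambda=2\sqrt{1+K}$ and $\Omega_D=\{\|Y\|\le\Lambda\|(I-P_D)Y\|\}$. Then $\Omega_S\subseteq\Omega_D$ and $\mathrm P(\Omega_S)\to1$. Choose $\eta\in(0,1/2)$ with $(1-\eta)^2(1+2\delta/\Lambda^2)>1$, and put
$$r=\frac{1-\eta}{\sqrt{2\log p}} .$$
Let $\bar\lambda_D$ solve $\|\theta_D(\lambda)\|=r$. This is the type of tuning used by the square-root Lasso (Belloni et al., 2011). Write $\bar\lambda=\bar\lambda_S$ and
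$$F_D(v)=\sup_{\lambda\ge\bar\lambda_D}|v^T\theta_D(\lambda)| .$$

The function $F_D$ is convex and $r$-Lipschitz. On $\Omega_D$, the curve in its definition starts at $0$ and has length at most $\|Y\|/\bar\lambda_D\le\Lambda r$. Fix this curve, and let $\zeta$ be centered Gaussian with covariance at most $c^2I$. Then $\mathrm EF_D(\zeta)\le c\Lambda r$.

An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathrm Ee^{t(F-\mathrm EF)}\le e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Hence
$$\mathrm E\,e^{tF_D(\zeta)}\le\exp(tc\Lambda r+t^2c^2r^2/2),\qquad t>0.\tag{5}$$
Since $(1-\eta)^{-2}>1+2\eta$, Chernoff's bound shows that any random vector $\zeta$ satisfying (5) with $c=1+o(1)$ eventually satisfies
$$\mathrm P\big(F_D(\zeta)\ge1-o(1)\big)\le p^{-1-2\eta}.\tag{6}$$

**Position of the first inactive variable.** We have $\|Y\|/\bar\lambda\ge r$. On $\Omega_S$, therefore,
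$$\|\theta_S(\bar\lambda/(1+\delta))\|^2\ge r^2+2\delta\|(I-P_S)Y\|^2/\bar\lambda^2\ge r^2(1+2\delta/\Lambda^2).$$
Given $(X_S,Y)$, the inner products of this vector with the $p-s$ inactive columns are independent centered normal variables. Their variance exceeds $1/(2\log p)$ by a fixed factor, so one of them exceeds $1$ with probability tending to one. Then $(1+\delta)\lambda_\tau\ge\bar\lambda$. It remains to show that the variables entering before $\bar\lambda$ are selected.

Let $\mathcal E=\{\max_{j\notin S}F_S(X_j)\ge1\}$. By (6), $\mathrm P(\mathcal E\mid X_S,Y)\le p^{-2\eta}$ on $\Omega_S$. Outside $\mathcal E$, the full path and the path restricted to $S$ agree down to $\bar\lambda$. We may thus take $A_k$ and $\lambda_k$ from the restricted path, for the $k^*\le s$ steps with $\lambda_k>\bar\lambda$. We say that $j\notin A_{k-1}$ *spoils* a draw $g$ at step $k$ if $t_{A_{k-1}}(gX_j)\ge\lambda_k$.

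**Contribution of the inactive variables.** Condition on $(X_S,Y)$ in $\Omega_S$. For $j\notin S$, $gX_j$ has the distribution of $X_j$, and $\rho_{A_{k-1}}=\rho_S$ above $\lambda_k$. The intervals $[\lambda_k,\lambda_{k-1})$ are disjoint. By (6), the expected contribution of the inactive variables to $\sum_{k\le k^*}a_k$ is at most $Np^{-2\eta}$.

Let $\mathcal G_k$ be generated by $(X_S,Y)$, $X_{S^c}^TX_{S^c}$ and $X_{S^c}^TX_{A_{k-1}}$. These σ-fields increase with $k$, and the last two matrices identify the orbit of $X_{S^c}$ under $G_{A_{k-1}}$. The distribution of $gX_{S^c}$ given the data is therefore that of $X_{S^c}$ given $\mathcal G_k$.

Consequently, given the data, a draw at step $k$ is spoiled by an inactive variable with probability at most $\mathrm P(\mathcal E\mid\mathcal G_k)$. By Doob's inequality, all these probabilities are at most $p^{-\eta}$, outside an event of probability at most $p^{-\eta}$. The probability that inactive variables spoil more than $N/2$ draws at some step is then at most
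$$p^{-\eta}+s\,(4p^{-\eta})^{N/2}\to0 .$$

**Contribution of the active variables.** Fix $j\in S$ and put $D=S\setminus\{j\}$. Write
$$e_j=\frac{\beta_jX_j+\sigma\varepsilon}{\sqrt{\beta_j^2+\sigma^2}},\qquad X_j=\kappa e_j+\sqrt{1-\kappa^2}\,\xi,\qquad\kappa=\frac{\beta_j}{\sqrt{\beta_j^2+\sigma^2}} .$$
Here $\kappa^2\le K/s$, and $\xi$ is standard Gaussian on $\mathbf 1^\perp$. It is independent of $(X_D,e_j)$, which determines $Y$. Since $e_j$ is independent of $X_D$, chi-square tail bounds show that, with probability tending to one, simultaneously for all $j\in S$,
$$\|e_j\|\le(1+o(1))\sqrt n,\qquad\|P_De_j\|\le\sqrt s\,(\log p)^{1/4}.\tag{7}$$

Condition on $(X_D,e_j)$ satisfying (7) and $\Omega_D$. Let $A$ consist of the first $k-1$ variables of the path restricted to $D$, and let $g$ be uniform on $G_A$. Then
$$gX_j=\kappa P_Ae_j+\kappa\,g(I-P_A)e_j+\sqrt{1-\kappa^2}\,g\xi .$$
The first term changes $F_D$ by at most $\sqrt K(\log p)^{1/4}r=o(1)$.

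The vector $g(I-P_A)e_j$ is uniform on a sphere of radius at most $(1+o(1))\sqrt n$, in a subspace of dimension $n-k=n(1-o(1))$. It is independent of $g\xi$. It can be written as the conditional expectation, given its direction, of an isotropic Gaussian vector in that subspace with variance at most $1+o(1)$. By Jensen's inequality, the sum of the last two terms satisfies (5) with $c=1+o(1)$. By (6), $F_D(gX_j)\ge1$ has probability at most $p^{-1-2\eta}$.

If $k\le k^*$ and $j\notin A_{k-1}$, Lemma 1 shows that $A=A_{k-1}$ and that $\theta_A=\theta_D=\theta_S$ above $\lambda_k$. In particular $\lambda_k\ge\bar\lambda_D$, so $j$ can spoil the draw only if $F_D(gX_j)\ge1$. Sum over $j$, $k$ and the draws. On the event where $\Omega_S$ and (7) hold, the expected total number of draws spoiled by active variables is at most $Ns^2p^{-1-2\eta}\le Np^{-2\eta}$.

**Conclusion.** By Markov's inequality and the bounds above, with probability tending to one, $\sum_{k\le k^*}a_k\le Np^{-\eta}$ and $b_k\ge N/3$ for all $k\le k^*$. For all such $k$,
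$$Q_k\le\frac{a_k+1}{b_k}+\sum_{i<k}\frac{a_i}{b_i}\le\frac3N+3p^{-\eta},$$
which is eventually below $\alpha$. All $k^*$ variables are then selected. ∎
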